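\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathcal{R}_+}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Positive reachability on time scales. Kalman-type criteria.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider positive systems $x^\Delta=Ax+Bu$ on arbitrary time scales. Positive reachability on an interval is known to hold exactly when a certain, generally infinite, family of Gram matrices contains a monomial matrix. For constant $A$ and $B$ we replace this condition by a finite test of Kalman type, which uses only zero patterns of matrices and two integers attached to the interval. A similar test decides essential reachability, i.e.\ density of the reachable set in the nonnegative orthant. On time scales unbounded above we characterize both properties when the final time is free and they are required for every initial time. On time scales unbounded below we characterize essential reachability with both times free. Finally, for rd-continuous time-variant coefficients we give a combinatorial criterion of positive reachability on an interval.
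\end{abstract}

\section{Introduction}

Concentrations, populations and stocks of goods cannot be negative, and their models are therefore positive systems \cite{FR}, \cite{Ka}. A basic question about such a system is whether nonnegative controls can steer it from zero to every nonnegative state. The answer depends strongly on the model of time. In discrete time it is affirmative exactly when the Kalman matrix has a monomial $n\times n$ submatrix \cite{CLS}, \cite{CS}, \cite{FMT}. In continuous time the matrix $A$ has to be diagonal and $B$ itself has to contain such a submatrix \cite{CA}, \cite{V}. The weaker property of essential reachability, where the target is only approximated, was also treated separately in discrete time \cite{BRS}, \cite{CS} and in continuous time \cite{V}.

Hilger's calculus on time scales (see \cite{Bh}) covers both models of time and their mixtures. Bartosiewicz \cite[Theorem~4.8]{B12} proved that a positive system $x^\Delta=Ax+Bu$ on a time scale $\T$ is positively reachable on $[t_0,t_1]_\T$ if and only if one can choose finite unions of intervals $S_k\subseteq[t_0,t_1)_\T$, some of them possibly empty, such that
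\begin{equation}\label{gram}
\sum_k\int_{S_k}e_A(t_1,\sigma(\tau))b_kb_k^Te_A(t_1,\sigma(\tau))^T\Delta\tau
\end{equation}
is a monomial matrix. Here $b_k$ are the columns of $B$. He extended this theorem to time-variant systems in \cite{B13}. The criterion needs the exponential matrix and does not say how to find the sets $S_k$. Explicit conditions were derived from it for continuous time and for classes of discrete time scales. The conference abstract \cite{B25} announces a condition of positive reachability on arbitrary time scales and also considers essential reachability; we have not seen the statements presented in that talk.

In this paper we give an explicit condition for constant-coefficient systems on every time scale. The interval enters it only through two integers $r\leq N$, obtained by counting jumps of the greatest length. Let $F$ be the nonnegative shift $A+\alpha I$ defined in Section~\ref{sec3}, and call an index $i$ a sink if the $i$th column of $A$ vanishes off the diagonal. We prove that the system is positively reachable on the interval if and only if a positive multiple of each basis vector $e_i$ occurs among the columns of the first $N$ blocks of $[B,FB,F^2B,\ldots]$ when $i$ is a sink, and of the first $r$ blocks when it is not. No more than $n$ blocks are ever needed. The theorem produces the sets $S_k$, gives the least possible number of inputs, and has a counterpart for essential reachability.

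Next we let the horizon grow. If $\T$ is unbounded above, we characterize the systems that are positively, or essentially, reachable for every initial time. If $\T$ is unbounded below, we characterize essential reachability with both times free. Thus the problem solved in \cite{V} for $\T=\R$ is solved on all such time scales. For a single initial time and a free final time we give no general criterion, but we show that none can depend on zero patterns alone. Lastly, we remove the transition matrix and the integrals from the time-variant criterion of \cite{B13}.

Section~\ref{sec2} collects the tools. In Section~\ref{sec3} we expand the exponential matrix of a positive system in powers of $F$. Sections~\ref{sec4}, \ref{sec5} and \ref{sec6} deal with a fixed interval, unbounded time scales and time-variant systems, respectively.

\section{Preliminaries}\label{sec2}

General references are \cite{BP} for nonnegative matrices and \cite{Bh} for time scales.

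\subsection{Nonnegative matrices}

Inequalities between vectors or matrices are understood entrywise, and $\R_+$, $\Z_+$ are the nonnegative reals and integers. We put $|x|=\sum_j|x_j|$ and denote the induced matrix norm by $\|\cdot\|$. A vector is \emph{$i$-monomial} if it is a positive multiple of the basis vector $e_i$. An $n\times n$ matrix is \emph{monomial} if it has an $i$-monomial column for every $i$. For $x\in\R^n_+$ let
\[
\delta_i(x)=\frac{1}{x_i}\sum_{j\neq i}x_j=\Big|\frac{x}{x_i}-e_i\Big|\quad\text{if }x_i>0,
\qquad \delta_i(x)=\infty\quad\text{if }x_i=0 .
\]
So $x$ is $i$-monomial iff $\delta_i(x)=0$, and $e_i$ lies in the closure of a cone in $\R^n_+$ iff $\delta_i$ has infimum $0$ on that cone. The condition $\delta_i(x)<\eps$ is the linear inequality $\eps x_i-\sum_{j\neq i}x_j>0$. This gives:

\begin{lemma}\label{average}
If $x$ is a sum, a convergent series or an integral of nonnegative vectors and $\delta_i(x)<\eps$, then $\delta_i(y)<\eps$ for one of these vectors $y$.
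\end{lemma}

We shall use a theorem of Coxson, Larson and Schneider.

\begin{theorem}[\cite{CLS}]\label{cls}
Let $F\in\R^{n\times n}_+$ and $b\in\R^n_+$. If $F^pb$ is $i$-monomial for some $p\in\Z_+$, then it is $i$-monomial for some $p<n$.
\end{theorem}

The next fact belongs to classical Perron--Frobenius theory (compare \cite{FS}). We include a proof.

\begin{lemma}\label{powers}
Let $F\in\R^{n\times n}_+$, $b\in\R^n_+$ and $F^pb\neq0$ for all $p$.\\
a) There is $\beta>0$ such that $|F^{p+1}b|\geq\beta|F^pb|$ for all $p$.\\
b) If $Fe_i\in\R_+e_i$ and $\inf_p\delta_i(F^pb)=0$, then $F^pb/|F^pb|\to e_i$.
\end{lemma}

\begin{proof}
Restrict $F$ to the invariant subspace spanned by those $e_j$ for which some $F^pb$ has a positive $j$th component. Then a finite sum $w$ of the vectors $F^pb$ has all components positive. The spectral radius $\omega$ of $F$ is positive, and by the Frobenius theorem the eigenvalues of modulus $\omega$ are $\omega$ times roots of unity. Choose $h\geq1$ such that $1$ is the only eigenvalue of $G=(F/\omega)^h$ on the unit circle. By the Jordan decomposition, $G^pb=P(p)+o(1)$ for a vector polynomial $P$. If $P=0$, then $G^pw\to0$ and hence $G^p\to0$, which is impossible.

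Let $\nu$ be the degree and $v$ the leading coefficient of $P$. Then $p^{-\nu}G^pb\to v$, so $v\geq0$ and $Gv=v$. In particular no $F^jv$ vanishes, and
\begin{equation}\label{limits}
p^{-\nu}\omega^{-hp}F^{hp+j}b\to F^jv\quad\text{as }p\to\infty,\qquad j\in\Z_+ .
\end{equation}
So the positive numbers $|F^{p+1}b|/|F^pb|$ have a positive limit along each residue class modulo $h$. This proves a).

In b), if one $F^pb$ is $i$-monomial, then so are all later ones. Otherwise $e_i$ is the limit of a subsequence of $F^pb/|F^pb|$, and by \eqref{limits} some $F^jv$ is $i$-monomial. The same then holds for all larger $j$, hence for all $j$ because $F^hv=\omega^hv$. Now \eqref{limits} gives the claim.
\end{proof}

\subsection{Calculus on time scales}

Throughout, $\T$ is a closed subset of $\R$ with more than one point. We use the standard symbols $\sigma$ and $\rho$ for the forward and backward jumps, $\mu(t)=\sigma(t)-t$ for the graininess, and $x^\Delta$ for the delta derivative. A point $t<\sup\T$ is \emph{right-scattered} if $\sigma(t)>t$ and \emph{right-dense} otherwise. Left-scattered and left-dense points are defined symmetrically. Intervals of $\T$ carry the subscript $\T$, and their finite ends belong to $\T$.

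All our integrands are continuous from the right and have finite left limits. If such a function $f\geq0$ is positive at $\tau\in[s,t)_\T$, then it is bounded away from zero on a nonempty interval $[\tau,\tau')_\T\subseteq[s,t)_\T$. Therefore
\begin{equation}\label{posint}
\int_s^tf(\tau)\Delta\tau>0\iff f(\tau)>0\text{ for some }\tau\in[s,t)_\T .
\end{equation}

For $s\leq t$ in $\T$ let $J(s,t)$ be the set of right-scattered points of $[s,t)_\T$. It is at most countable, and
\[
\lambda(s,t):=t-s-\sum_{\tau\in J(s,t)}\mu(\tau)
\]
is the Lebesgue measure of $[s,t)_\T$.

\subsection{Linear systems on time scales}

For $A\in\R^{n\times n}$ and $s\leq t$, we write $e_A(t,s)$ for the value at $t$ of the unique forward solution of $X^\Delta=AX$, $X(s)=I$. This matrix may be singular. We verify the familiar product formula in that generality.

\begin{proposition}\label{product}
The matrix $e_A(t,s)$ is continuous in $s$ and in $t$, and
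\begin{equation}\label{prod}
e_A(t,s)=e^{\lambda(s,t)A}\prod_{\tau\in J(s,t)}(I+\mu(\tau)A).
\end{equation}
\end{proposition}

\begin{proof}
Call the right-hand side $P(t,s)$. Its factors commute, and it converges absolutely because $\sum\mu(\tau)\leq t-s$. Clearly $P(t,s)=P(t,t')P(t',s)$ for $s\leq t'\leq t$, and $P(\sigma(t),t)=I+\mu(t)A$. The Taylor coefficients of $e^{\lambda(s,t)z}\prod(1+\mu(\tau)z)$ are nonnegative and do not exceed those of $e^{(t-s)z}$, with equality for the first two. Hence
\[
\|P(t,s)-I-(t-s)A\|\leq e^a-1-a,\qquad a=(t-s)\|A\| .
\]
It follows that $P$ is continuous in each variable and that $P(\cdot,s)$ solves $X^\Delta=AX$ at right-dense as well as right-scattered points.
\end{proof}

\section{Positive control systems}\label{sec3}

Let $\Sigma$ be the system
\begin{equation}\label{sys}
x^\Delta(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
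with constant matrices $A=(a_{ij})$ and $B=[b_1,\ldots,b_m]$. As in \cite{B12}, controls are piecewise continuous, continuous from the right, and have finite left limits. The system is \emph{positive} if nonnegative initial states and controls always give nonnegative trajectories.

Let $\bar\mu=\sup_{t\in\T}\mu(t)\in[0,\infty]$. Put $\alpha=1/\bar\mu$ if $\bar\mu>0$, with $1/\infty=0$, and $\alpha=\max_i|a_{ii}|$ if $\bar\mu=0$. Set
\[
F=A+\alpha I .
\]
For $\bar\mu>0$ this is the matrix $A_\T$ of \cite{B12}. By \cite[Corollary~3.4]{B12} (see also \cite{DKSW}), $\Sigma$ is positive iff $F\geq0$ and $B\geq0$. \emph{We assume this until the end of Section~\ref{sec5}.}

For a right-scattered point $\tau$ define
\[
\kappa(\tau)=\frac1{\mu(\tau)}-\alpha\geq0,\qquad \theta(\tau)=\frac1{1+\kappa(\tau)}\in(0,1].
\]

\begin{definition}
A right-scattered point $\tau$ is \emph{maximal} if $\mu(\tau)=\bar\mu$, that is, if $\theta(\tau)=1$. An interval $[s,t)_\T$, possibly empty, is a \emph{run} if all its points are maximal. An index $i$ is a \emph{sink} if $a_{ji}=0$ for all $j\neq i$, that is, if $Fe_i\in\R_+e_i$.
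\end{definition}

A bounded interval contains finitely many maximal points, and there are none if $\bar\mu$ is $0$ or $\infty$. We have
\begin{equation}\label{factor}
I+\mu A=\mu(F+\kappa I)=\big(1+(1-\alpha)\mu\big)\big((1-\theta)I+\theta F\big),
\end{equation}
and $\theta=\mu/(1+(1-\alpha)\mu)$ is summable over $J(s,t)$. So we may define numbers $\pi_p=\pi_p(s,t)$ by expanding the entire function
\begin{equation}\label{pgf}
\sum_{p\geq0}\pi_pz^p=e^{\lambda(z-1)}\prod_{\tau\in J(s,t)}\big(1-\theta(\tau)+\theta(\tau)z\big),\qquad\lambda=\lambda(s,t).
\end{equation}
From \eqref{prod} and \eqref{factor} we get
\begin{equation}\label{unif}
e_A(t,s)=\gamma\sum_{p\geq0}\pi_pF^p,\qquad
\gamma=e^{(1-\alpha)\lambda}\prod_{\tau\in J(s,t)}\big(1+(1-\alpha)\mu(\tau)\big)>0 .
\end{equation}
The sequence $(\pi_p)$ is the distribution of a sum of independent random variables: a Poisson variable of mean $\lambda$ and Bernoulli variables of means $\theta(\tau)$. Its mean and variance are
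\[
M(s,t)=\lambda+\sum_{\tau\in J(s,t)}\theta(\tau),\qquad
V(s,t)=\lambda+\sum_{\tau\in J(s,t)}\theta(\tau)(1-\theta(\tau)).
\]
For $\T=\R$, formula \eqref{unif} is Jensen's uniformization \cite{J}. Poisson processes on time scales were studied in \cite{PSM}. Parts b) and c) of the next lemma are standard properties of Bernoulli sums.

\begin{lemma}\label{coeff}
Let $[s,t)_\T$ contain exactly $c$ maximal points.\\
a) $\pi_p=0$ for $p<c$, and $\pi_c>0$. If $[s,t)_\T$ is a run, then $\pi_c=1$. Otherwise $\pi_{c+1}>0$.\\
b) $\pi_p\pi_{q+1}\leq\pi_{p+1}\pi_q$ for $p\leq q$.\\
c) $(p+1)\pi_{p+1}\geq(M(s,t)-p)\pi_p$ for all $p$.\\
d) $M(s,t)\to\infty$ if one of $s,t$ is fixed and $t-s\to\infty$.
\end{lemma}

\begin{proof}
a) The maximal points contribute the factor $z^c$ to \eqref{pgf}, and
\[
\pi_c=e^{-\lambda}\prod_{\theta(\tau)<1}(1-\theta(\tau))>0,\qquad
\pi_{c+1}=\pi_c\Big(\lambda+\sum_{\theta(\tau)<1}\frac{\theta(\tau)}{1-\theta(\tau)}\Big).
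\]
For a run, \eqref{pgf} equals $z^c$. If $\pi_{c+1}=0$, then the real intervals $[\tau,\sigma(\tau))$ with $\tau$ maximal cover $[s,t)$ up to a null set. The uncovered set is a finite union of half-open intervals, so it is empty and $[s,t)_\T$ is a run.

b), c) Replace $e^{\lambda(z-1)}$ by $(1+\lambda(z-1)/K)^K$ and keep the first $K$ factors of the product. As $K\to\infty$ these polynomials converge to \eqref{pgf} locally uniformly, so their coefficients and means converge. It is thus enough to consider a finite sum $X$ of independent Bernoulli variables $X_j$ of means $\theta_j$. Its generating polynomial has only real zeros. By Newton's inequalities the coefficients are log-concave, and they are positive on an interval of integers. This gives b). Further,
\begin{align*}
(p+1)\pi_{p+1}&=\sum_j\theta_j\Pr(X-X_j=p)\\
&\geq\sum_j\theta_j\Pr(X=p,\,X_j=0)\geq\Big(\sum_j\theta_j-p\Big)\pi_p .
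\end{align*}

d) This follows from $\theta\geq\mu/(1+\mu)\geq\frac12\min\{\mu,1\}$ and $\lambda+\sum\mu(\tau)=t-s$.
\end{proof}

We can now tell exactly when the exponential matrix produces a monomial vector.

\begin{proposition}\label{mono}
Let $b\in\R^n_+$ and let $[s,t)_\T$ contain exactly $c$ maximal points. Then $e_A(t,s)b=0$ iff $F^cb=0$. Moreover, $e_A(t,s)b$ is $i$-monomial iff both of the following hold:\\
i) $F^cb$ is $i$-monomial;\\
ii) $i$ is a sink or $[s,t)_\T$ is a run.
\end{proposition}

\begin{proof}
We have $e_A(t,s)b=\gamma\sum_{p\geq c}\pi_pF^pb$, with nonnegative terms and $\pi_c>0$. This gives the first statement.

``$\Leftarrow$'' If $i$ is a sink, all the terms are multiples of $e_i$. If $[s,t)_\T$ is a run, only the first term is present.

``$\Rightarrow$'' Every term is a multiple of $e_i$ and $F^cb\neq0$, so i) holds. If $i$ is not a sink, then $F^{c+1}b$ has a positive component other than the $i$th. Hence $\pi_{c+1}=0$, and $[s,t)_\T$ is a run by Lemma~\ref{coeff}~a).
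\end{proof}

\section{Reachability on an interval}\label{sec4}

Let $t_0<t_1$. The trajectory of $\Sigma$ with $x(t_0)=0$ ends at
\begin{equation}\label{vc}
x(t_1)=\sum_{k=1}^m\int_{t_0}^{t_1}e_A(t_1,\sigma(\tau))b_ku_k(\tau)\Delta\tau .
\end{equation}

\begin{definition}
Let $\RR^{[t_0,t_1]}$ be the convex cone of the vectors \eqref{vc} with $u\geq0$. Let $\RR^{t_0}$ be the union of these cones over $t_1$, and $\RR$ their union over $t_0$ and $t_1$. The system is \emph{positively reachable on $[t_0,t_1]_\T$}, \emph{positively reachable for the initial time $t_0$}, or \emph{positively reachable}, if the respective set equals $\R^n_+$. If the set is dense in $\R^n_+$, we say \emph{essentially reachable} instead.
\end{definition}

\begin{lemma}\label{gen}
For $s\in(t_0,t_1]_\T$ the vectors $e_A(t_1,s)b_k$ lie in the closure of $\RR^{[t_0,t_1]}$.
\end{lemma}

\begin{proof}
Let $u_k=1/(s-s')$ on $[s',s)_\T$, and let the control vanish otherwise. If $s$ is left-scattered, take $s'=\rho(s)$. If $s$ is left-dense, let $s'$ increase to $s$ and use the continuity of $e_A(t_1,\cdot)$.
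\end{proof}

The criterion compares numbers attached to the matrices with numbers attached to the interval.

\begin{definition}
The \emph{depth} $d_i$ is the least $p\in\Z_+$ such that $F^pB$ has an $i$-monomial column. If there is no such $p$, then $d_i=\infty$.

Let $N=N(t_0,t_1)$ be one plus the number of maximal points in $(t_0,t_1)_\T$. Denote these points by $\xi_1>\dots>\xi_{N-1}$, and put $\xi_0=t_1$, $\xi_N=t_0$. Let $\bar r\in\{1,\ldots,N\}$ be the greatest integer such that $[\xi_{\bar r-1},t_1)_\T$ is a run. Finally, let
\[
r=r(t_0,t_1)=\begin{cases}\bar r&\text{if $\xi_{\bar r-1}$ is left-scattered,}\\ \bar r-1&\text{if $\xi_{\bar r-1}$ is left-dense.}\end{cases}
\]
\end{definition}

For $p<\bar r-1$ the point $\xi_p=\sigma(\xi_{p+1})$ is left-scattered. Hence for $0\leq p<N$,
\begin{equation}\label{rchar}
p<r\iff[\xi_p,t_1)_\T\text{ is a run and $\xi_p$ is left-scattered.}
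\end{equation}

Our main result is the following.

\begin{theorem}\label{main}
Let $\Sigma$ be a positive system on an arbitrary time scale and let $t_0<t_1$.\\
a) $\Sigma$ is positively reachable on $[t_0,t_1]_\T$ iff
\[
d_i<N\text{ for every sink }i\quad\text{and}\quad d_i<r\text{ for every other }i .
\]
b) $\Sigma$ is essentially reachable on $[t_0,t_1]_\T$ iff the same holds with $\bar r$ in place of $r$.\\
More precisely, for each single $i$ the inequality in a) is equivalent to $e_i\in\RR^{[t_0,t_1]}$, and the one in b) is equivalent to $e_i$ lying in the closure of this cone.
\end{theorem}

\begin{proof}
The reachable set and its closure are convex cones, so it suffices to prove the last statement. Fix $i$.

``$\Leftarrow$'' Let $p=d_i$ and choose $k$ such that $F^pb_k$ is $i$-monomial. If $i$ is a sink and $p<N$, put $T_i=[\xi_{p+1},\xi_p)_\T$. If $i$ is not a sink and $p<r$, put $T_i=[\rho(\xi_p),\xi_p)_\T$, which is a single point by \eqref{rchar}. In both cases, for $\tau\in T_i$ the maximal points of $[\sigma(\tau),t_1)_\T$ are $\xi_1,\ldots,\xi_p$, and in the second case this interval is a run. By Proposition~\ref{mono}, $e_A(t_1,\sigma(\tau))b_k$ is $i$-monomial for all $\tau\in T_i$. So $e_i$ is reached by taking $u_k$ equal to a suitable positive constant on $T_i$, with the control vanishing otherwise. Finally, if $p<\bar r$, then $e_A(t_1,\xi_p)b_k$ is $i$-monomial, and $e_i$ lies in the closure by Lemma~\ref{gen}.

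``$\Rightarrow$'' Let $K=[\sigma(t_0),t_1]_\T$, and for $s\in K$ let $c(s)$ be the number of maximal points in $[s,t_1)_\T$. The point $t_0$ belongs to $K$ only if it is right-dense, and then it is not maximal. Thus $c(s)<N$ on $K$. Also, if $s\in K$ and $[s,t_1)_\T$ is a run, then $s=\xi_{c(s)}$ and $c(s)<\bar r$.

Suppose that \eqref{vc} equals $e_i$ for some $u\geq0$. Applying \eqref{posint} to each component, we find $k$ and $\tau\in[t_0,t_1)_\T$ such that $e_A(t_1,s)b_k$ is $i$-monomial for $s=\sigma(\tau)\in K$. Proposition~\ref{mono} gives $d_i\leq c(s)<N$. If $i$ is not a sink, then $[s,t_1)_\T$ is a run. In that case $\tau$ is right-scattered, since otherwise $\tau=s$ would be a nonmaximal point of the run. Hence $s=\xi_{c(s)}$ is left-scattered, and $c(s)<r$ by \eqref{rchar}.

Now suppose only that $e_i$ lies in the closure. Each maximal point is followed by a gap of $\T$, so $c$ is locally constant on $K$. By Proposition~\ref{mono} the sets
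\[
K_k=\{s\in K:e_A(t_1,s)b_k\neq0\}=\{s\in K:F^{c(s)}b_k\neq0\}
\]
are therefore compact. The function $s\mapsto(e_A(t_1,s)b_k)_i/|e_A(t_1,s)b_k|$ is continuous on $K_k$. By \eqref{vc} and Lemma~\ref{average}, its supremum over all $k$ and $s\in K_k$ is $1$. The supremum is attained, so some $e_A(t_1,s)b_k$ with $s\in K$ is $i$-monomial. As before, $d_i\leq c(s)<N$, and $c(s)<\bar r$ if $i$ is not a sink.
\end{proof}

\begin{rem}
By Theorem~\ref{cls}, every finite depth is smaller than $n$. So the depths are read from the zero pattern of $[B,FB,\ldots,F^{n-1}B]$, at the cost of $O(n^3m)$ Boolean operations. When the system is positively reachable on the interval, the proof also supplies the sets in \eqref{gram}: take for $S_k$ the union of those $T_i$ for which the column $b_k$ was chosen. Then \eqref{gram} is diagonal with a positive diagonal, and only $n$ intervals are used.
\end{rem}

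\begin{ex}
For $\T=\R$ we have $(r,N)=(0,1)$. All indices must be sinks of depth $0$, which is the theorem of \cite{CA}. For $k$ steps of $\T=h\Z$ we have $r=N=k$ and obtain the discrete-time criterion.

Let $\T$ be the middle-thirds Cantor set, $t_0=0$ and $t_1=1$. Then $\bar\mu=1/3$ and $(r,N)=(0,2)$. A positive system is positively reachable on $[0,1]_\T$ iff $A$ is diagonal and $[B,(A+3I)B]$ has a monomial $n\times n$ submatrix. This holds for $A=\mathrm{diag}(-3,0)$ and $B=[e_1,e_1+e_2]$, although $B$ is not monomial.
\end{ex}

\begin{corollary}\label{regr}
Assume that $1+\mu(t)a_{ii}>0$ for all $i$ and all $t\in(t_0,t_1)_\T$. Then $\Sigma$ is essentially reachable on $[t_0,t_1]_\T$ iff $B$ has a monomial $n\times n$ submatrix. It is positively reachable on $[t_0,t_1]_\T$ iff, in addition, $A$ is diagonal or $t_1$ is left-scattered.
\end{corollary}

\begin{proof}
If $N>1$, the assumption at a maximal point shows that $F$ has a positive diagonal. Then the support of $F^pb_k$ contains that of $b_k$, and each finite depth is $0$. So for every value of $N$, the inequality $d_i<N$ means $d_i=0$. It remains to note that $r\geq1$ iff $t_1$ is left-scattered.
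\end{proof}

\begin{corollary}\label{inputs}
The least number of inputs of an $n$-dimensional positive system that is positively reachable on $[t_0,t_1]_\T$ equals $\lceil n/L\rceil$, where $L=\min\{r+1,N\}$.
\end{corollary}

\begin{proof}
Once $F^pb_k$ is $i$-monomial for a sink $i$, all later terms are multiples of $e_i$. So in Theorem~\ref{main}~a) one column $b_k$ serves at most one sink, at most $r$ other indices, and at most $N$ indices in all. Hence $n\leq mL$.

Conversely, for $l\leq L$ consider the $l$-dimensional system with $B=e_1$, $Fe_j=e_{j+1}$ for $j<l$, and $Fe_l=0$. (If $\bar\mu=0$, then $l=1$ and we take $A=0$.) Here $d_j=j-1$ and $l$ is a sink, so the criterion holds. A direct sum of $\lceil n/L\rceil$ such systems attains the bound.
\end{proof}

\begin{rem}
Neither integer can be dropped. Let $0<\bar\mu<\infty$ and $1\leq p<n$. If $F$ is the cyclic permutation $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$ and $B=[e_1,\ldots,e_{n-p}]$, the criterion reads $r>p$. Next let $Fe_j=e_{j+1}$ for $j<p$, $Fe_p=0$, $Fe_j=e_j$ for $j>p$, and $B=[e_1,\ldots,e_{n-1},e_1+e_n]$. The sink $n$ has depth $p$ and the other depths are $0$. For $r\geq1$ the criterion reads $N>p$.
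\end{rem}

\begin{rem}
The run that matters lies at the final end of the interval. In Proposition~4.19 of the preprint version of \cite{B12} the products of the matrices $I+\mu A$ are built from the initial end, and that statement needs a correction. Take $\T=\Z_+\cup\{5/2\}$, $n=2$, $Fe_1=e_2$, $Fe_2=e_1$ and $B=e_1$. On $[0,5/2]_\T$ the matrix of that proposition has the columns $B=e_1$ and $(I+\mu(1)A)B=e_2$. But $d_2=r=1$, and the reachable cone is generated by $e_1$ and $e_1+e_2$.
\end{rem}

\section{Reachability on unbounded time scales}\label{sec5}

We begin with exact reachability. For $\sup\T=\infty$ put
\[
r_\infty=\inf_{t_0}\sup_{t_1>t_0}r(t_0,t_1),\qquad N_\infty=\inf_{t_0}\sup_{t_1>t_0}N(t_0,t_1).
\]
Thus $N_\infty=\infty$ if the set of maximal points is unbounded above, and $N_\infty=1$ otherwise.

\begin{theorem}\label{exactfree}
Let $\Sigma$ be positive and $\sup\T=\infty$. The following are equivalent:\\
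a) $\Sigma$ is positively reachable for every initial time;\\
b) $d_i<N_\infty$ for every sink $i$, and $d_i<r_\infty$ for every other $i$;\\
c) for every $t_0$ there is $t_1$ such that $\Sigma$ is positively reachable on $[t_0,t_1]_\T$.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). The infima are attained, as they are taken in $\Z_+\cup\{\infty\}$. Apply the last statement of Theorem~\ref{main} to initial times attaining them.\\
b) $\Rightarrow$ c). Choose $t'>t_0$ with $N(t_0,t')>d_i$ for all sinks, and then $t_1>t'$ with $r(t',t_1)>d_i$ for all other indices. Since $N(t_0,t_1)\geq N(t_0,t')$ and $r(t_0,t_1)\geq r(t',t_1)$, Theorem~\ref{main} applies.\\
c) $\Rightarrow$ a) is immediate.
\end{proof}

For essential reachability the compactness used in Theorem~\ref{main} is lost. A basis vector may now be approached without being a direction of any $e_A(t,s)b_k$, and jumps that are only nearly maximal become relevant.

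\begin{definition}
An interval $[s,t)_\T$, $s\leq t$, is an \emph{$\eps$-run of order $p$} if it contains right-scattered points $\tau_1<\dots<\tau_p$ such that
\[
\kappa(\tau_l)\leq\eps\quad(l=1,\ldots,p),\qquad t-s-\sum_{l=1}^p\mu(\tau_l)\leq\eps .
\]
Let $\ell\in\Z_+\cup\{\infty\}$ be the supremum of the $p$ such that $\eps$-runs of order $p$ exist for every $\eps>0$. For $\sup\T=\infty$, let $\ell_\infty$ be the supremum of the $p$ such that for every $\eps>0$ they exist with arbitrarily large $s$.
\end{definition}

These numbers depend only on $\T$. An $\eps$-run $[s,t)_\T$ of order $p$ contains $\eps$-runs of all smaller orders with the same right end, namely $[\tau_l,t)_\T$ and $[t,t)_\T$.

The next lemma shows that $\eps$-runs are the only way to approach $e_i$ when $i$ is not a sink. Its constant does not depend on the length of the interval.

\begin{lemma}\label{nonsink}
Suppose that $i$ is not a sink. There is $C>0$, depending only on $F$, with the following property. If $b\in\R^n_+$, $0<\eps\leq1/C$ and $\delta_i(e_A(t,s)b)\leq\eps$, then for some $p$ the interval $[s,t)_\T$ is a $C\eps$-run of order $p$ and $\delta_i(F^pb)\leq3\eps$.
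\end{lemma}

\begin{proof}
Let $f$ be a positive off-diagonal entry of the $i$th column of $F$, and put $\eta=\eps\max\{3/f,6\|F\|\}$. Choose $C$ so large that $12\eta\leq C\eps$, and that $\eps\leq1/C$ implies $\eta\leq1/100$ and $6\eps\|F\|\leq f$.

Write $g_q=(F^qb)_i$ and $y_q=|F^qb|-g_q$, and set $\pi_{-1}=y_{-1}=0$. Then
\begin{equation}\label{leak}
y_{q+1}\geq fg_q,\qquad g_{q+1}\leq\|F\|(g_q+y_q)\qquad(q\geq0).
\end{equation}
By \eqref{unif}, $\sum\pi_qg_q>0$ and $\sum\pi_qy_q\leq\eps\sum\pi_qg_q$. Therefore
\[
\sum_{q\geq0}(\pi_{q-1}y_{q-1}+\pi_qy_q+\pi_{q+1}y_{q+1})\leq3\eps\sum_{q\geq0}\pi_qg_q ,
\]
and there is $p$ with $\pi_pg_p>0$ and
\begin{equation}\label{three}
\pi_{p-1}y_{p-1}+\pi_py_p+\pi_{p+1}y_{p+1}\leq3\eps\pi_pg_p .
\end{equation}
The middle term gives $y_p\leq3\eps g_p$, that is, $\delta_i(F^pb)\leq3\eps$. The last term and \eqref{leak} give $\pi_{p+1}\leq\eta\pi_p$. If $p\geq1$, then $\|F\|g_{p-1}\leq\|F\|y_p/f\leq g_p/2$, so $\|F\|y_{p-1}\geq g_p/2$ by \eqref{leak}. The first term of \eqref{three} now gives $\pi_{p-1}\leq\eta\pi_p$.

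By Lemma~\ref{coeff}~b) these two inequalities propagate: $\pi_{q+1}\leq\eta\pi_q$ for $q\geq p$, and $\pi_{q-1}\leq\eta\pi_q$ for $q\leq p$. So $\pi_q\leq\eta^{|q-p|}$ and
\[
\sum_q|q-p|\pi_q\leq\sum_q(q-p)^2\pi_q\leq2\sum_{l\geq1}l^2\eta^l\leq3\eta .
\]
Consequently $|M(s,t)-p|\leq3\eta$ and $V(s,t)\leq3\eta$.

Split $J(s,t)$ into the finite set $J_1$ where $\theta>1/2$ and the rest $J_0$. The formula for the variance yields
\[
Z:=\lambda(s,t)+\sum_{\tau\in J_0}\theta(\tau)+\sum_{\tau\in J_1}(1-\theta(\tau))\leq2V(s,t)\leq6\eta .
\]
Since $|M(s,t)-\#J_1|\leq Z$, the integers $\#J_1$ and $p$ differ by at most $9\eta<1$, so they are equal. On $J_1$ we have $\kappa=(1-\theta)/\theta\leq2Z$. On $J_0$ we have $\mu\leq1/\kappa=\theta/(1-\theta)\leq2\theta$, whence
\[
t-s-\sum_{\tau\in J_1}\mu(\tau)=\lambda(s,t)+\sum_{\tau\in J_0}\mu(\tau)\leq2Z .
\]
As $2Z\leq12\eta\leq C\eps$, the interval is a $C\eps$-run of order $p$.
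\end{proof}

For a sink, on the other hand, every interval with a large mean $M$ is suitable.

\begin{lemma}\label{sink}
Let $i$ be a sink, $b\in\R^n_+$ and $\inf_p\delta_i(F^pb)=0$. For every $\eps>0$ there is $M_0$ such that whenever $M(s_0,t)\geq M_0$, we have $\delta_i(e_A(t,s)b)<\eps$ for some $s\in[s_0,t]_\T$.
\end{lemma}

\begin{proof}
Write $M=M(s_0,t)$ and $\pi_p=\pi_p(s_0,t)$.

Suppose first that $F^Db\neq0$ and $F^{D+1}b=0$ for some $D$. Then the infimum is attained, and $F^Db$ is $i$-monomial because $i$ is a sink. Let $c$ be the number of maximal points in $[s_0,t)_\T$. If $c\geq D$, choose $s$ so that $[s,t)_\T$ contains exactly $D$ of them. Then $e_A(t,s)b$ is $i$-monomial by Proposition~\ref{mono}. If $c<D$, take $s=s_0$. For $M\geq2D$, Lemma~\ref{coeff}~c) gives $\pi_p\leq\frac{D}{M-D}\pi_D$ for all $p<D$. In particular $\pi_D\geq\pi_c>0$, and
\[
\Big|\frac{e_A(t,s_0)b}{\gamma\pi_D}-F^Db\Big|\leq\frac{D}{M-D}\sum_{p<D}|F^pb| .
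\]
The right-hand side tends to $0$ as $M\to\infty$.

Suppose now that no $F^pb$ vanishes, and take $s=s_0$. By \eqref{unif},
\[
\frac{e_A(t,s_0)b}{|e_A(t,s_0)b|}=\sum_pw_p\frac{F^pb}{|F^pb|},\qquad
w_p=\frac{\pi_p|F^pb|}{\sum_q\pi_q|F^qb|} .
\]
For $p<M$, Lemmas~\ref{powers}~a) and \ref{coeff}~c) give
\[
w_p\leq\frac{p+1}{\beta(M-p)}\,w_{p+1}\leq\frac{p+1}{\beta(M-p)} .
\]
So the total weight of any fixed finite set of indices tends to $0$ as $M\to\infty$, uniformly in the interval. By Lemma~\ref{powers}~b) the weighted mean tends to $e_i$, again uniformly.
\end{proof}

Let $\Sigma_d$ be the discrete-time system $z(p+1)=Fz(p)+Bv(p)$. The states that it reaches from zero with nonnegative controls form the cone generated by all $F^pb_k$. By Lemma~\ref{average}, $\Sigma_d$ is essentially reachable iff
\begin{equation}\label{disc}
\inf_{p,k}\delta_i(F^pb_k)=0\qquad\text{for }i=1,\ldots,n .
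\end{equation}
This is the classical property studied in \cite{BRS}, \cite{CS}. Only finitely many vectors have to be inspected to check it: the infimum is zero iff $d_i<n$ or, for some column $b$ of $B$ with all $F^pb\neq0$, one of the limits $v,Fv,\ldots,F^{h-1}v$ in \eqref{limits} is $i$-monomial.

\begin{theorem}\label{essfree}
Let $\Sigma$ be positive.\\
a) If $\sup\T=\infty$, then $\Sigma$ is essentially reachable for every initial time iff $\Sigma_d$ is essentially reachable and $d_i\leq\ell_\infty$ for every $i$ that is not a sink.\\
b) If $\inf\T=-\infty$, then $\Sigma$ is essentially reachable iff $\Sigma_d$ is essentially reachable and $d_i\leq\ell$ for every $i$ that is not a sink.\\
The condition on the depths is void when $\ell_\infty$, respectively $\ell$, is infinite.
\end{theorem}

\begin{proof}
Let $L$ denote $\ell_\infty$ in a) and $\ell$ in b).

``$\Leftarrow$'' Fix $\eps>0$. For each $i$ that is not a sink choose $k_i$ and a finite $p_i\leq L$ with $\delta_i(F^{p_i}b_{k_i})<\eps$. This is possible by \eqref{disc} if $L=\infty$, and with $p_i=d_i$ otherwise. Let $P$ be the greatest $p_i$, or $0$ if all indices are sinks. If $[s,t)_\T$ is an $\eta$-run of order $p$, then by \eqref{prod} and \eqref{factor} the matrix $e_A(t,s)$ is a positive multiple of
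\[
R\prod_{l=1}^p(F+\kappa(\tau_l)I),\qquad\text{where }\|R-I\|\leq e^{\eta\|A\|}-1 .
\]
For fixed $p$ this tends to $F^p$ as $\eta\to0$, uniformly in the run. So we can fix $\eta>0$ such that, for each of these $i$, every $\eta$-run $[s,t)_\T$ of order $p_i$ satisfies $\delta_i(e_A(t,s)b_{k_i})<\eps$.

For each sink $i$ choose $k_i$ with $\inf_p\delta_i(F^pb_{k_i})=0$. Let $M_0$ be a constant that works in Lemma~\ref{sink} for all sinks.

We now select $t_0<s_0\leq s\leq t_1$ such that $[s,t_1)_\T$ is an $\eta$-run of order $P$ and $M(s_0,t_1)\geq M_0$. In a), $t_0$ is given; we fix any $s_0>t_0$ and take the run far enough to the right. In b), we take the run first, then $s_0$ far enough to the left, and then any $t_0<s_0$. Both selections are possible because $P\leq L$ and by Lemma~\ref{coeff}~d).

For every $i$ there is then $s_i\in[s_0,t_1]_\T$ with $\delta_i(e_A(t_1,s_i)b_{k_i})<\eps$. For a sink this is Lemma~\ref{sink}, and otherwise we use the $\eta$-run of order $p_i$ that ends at $t_1$ and lies in $[s,t_1)_\T$. By Lemma~\ref{gen}, the closure of $\RR^{[t_0,t_1]}$ contains vectors $v_i$ with $|v_i-e_i|<\eps$. For $x\in\R^n_+$ it therefore contains $\sum_ix_iv_i$, which is within $\eps|x|$ of $x$. Since $\eps$ was arbitrary, density follows.

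``$\Rightarrow$'' If $L<\infty$, there is $\eps_0>0$ such that no $\eps_0$-run of order $L+1$, and hence none of greater order, exists. In a) this is to be understood for runs contained in $[t_0,\infty)_\T$, with a suitable $t_0$ which we take as the initial time. If $L=\infty$, we take any initial time in a).

Fix $i$. By \eqref{vc} and Lemma~\ref{average}, for every $\eps>0$ there are $k$ and $s\leq t$, with $s\geq t_0$ in a), such that $\delta_i(e_A(t,s)b_k)<\eps$. Applying Lemma~\ref{average} to \eqref{unif} we obtain \eqref{disc}. Assume now that $L<\infty$ and that $i$ is not a sink. For $\eps\leq\min\{1,\eps_0\}/C$, Lemma~\ref{nonsink} gives $p$ such that $[s,t)_\T$ is an $\eps_0$-run of order $p$ and $\delta_i(F^pb_k)\leq3\eps$. Necessarily $p\leq L$. There are finitely many pairs $(p,k)$ with $p\leq L$, so $\delta_i(F^pb_k)=0$ for one of them. Thus $d_i\leq L$.
\end{proof}

\begin{corollary}
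Let $\Sigma$ be positive and $\sup\T=\infty$.\\
a) If $\mu(t)\to\bar\mu\in(0,\infty]$ as $t\to\infty$, then $\Sigma$ is essentially reachable for every initial time iff $\Sigma_d$ is essentially reachable.\\
b) If $\bar\mu=0$ or $\limsup_{t\to\infty}\mu(t)<\bar\mu$, then $\Sigma$ is essentially reachable for every initial time iff $\Sigma_d$ is essentially reachable and $B$ has an $i$-monomial column for every $i$ that is not a sink.
\end{corollary}

\begin{proof}
In a), all large $t$ are right-scattered and $\kappa(t)\to0$, so the intervals $[t,\sigma^p(t))_\T$ show that $\ell_\infty=\infty$. In b), $\kappa$ is bounded away from zero at all large right-scattered points, so $\ell_\infty=0$.
\end{proof}

\begin{ex}
Let $\T=q^{\N}$ with $q>1$, so that $F=A$. If $A$ is a cyclic permutation of $e_1,\ldots,e_n$ and $B=e_1$, this single-input system is essentially reachable for every initial time. By Corollary~\ref{regr}, essential reachability on a fixed interval would need $n$ inputs.

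For $\T=\bigcup_{k\in\Z}[2k,2k+1]$ we have $\ell=\ell_\infty=1$. Here, besides \eqref{disc}, one needs an $i$-monomial column in $[B,(A+I)B]$ for every $i$ that is not a sink.
\end{ex}

\begin{rem}
In Theorems~\ref{exactfree} and \ref{essfree}~a) one cannot replace ``every initial time'' by a single one. The set $\RR^{t_0}$ need not be convex, and zero patterns do not decide whether it fills the orthant. Let $\T=\{0,1,2,3,\frac72\}\cup[\frac92,\infty)$, $n=4$, $A=F-I$, and
\[
F:\ e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto0,\qquad B=[e_1,\,e_1+ae_2],\quad a>0 .
\]
For $t_1\leq3$ the cone $\RR^{[0,t_1]}$ is generated by the $F^pb_k$ with $p<t_1$. It is contained in $\RR^{[0,3]}=\{x\geq0:x_4\leq ax_3\}$. The vectors $e_A(\frac92,s)e_1$ for the left-scattered points $s=\frac92,\frac72,2,1$ are positive multiples of $e_1$, $e_2$, $e_3+e_4$, $e_4$. So $\RR^{[0,9/2]}\supseteq\{x\geq0:x_4\geq x_3\}$.

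Now let $t_1\geq\frac72$, and suppose that $x=e_A(t_1,s)b_k$ has $x_1=x_2=0$. By Lemma~\ref{coeff}~a), $[s,t_1)_\T$ contains at least two maximal points, so $s\leq2$. Then \eqref{prod} contains the factor $I+\mu(3)A=\frac12(I+F)$. Thus $x=(I+F)y$ with $y\geq0$ and $y_1=y_2=0$, which gives $x_4\geq x_3$. By \eqref{posint} and \eqref{vc}, the states $e_3+a'e_4$ with $a<a'<1$ are never reached.

Hence the system is positively reachable for the initial time $0$ iff $a\geq1$. On the other hand $d_3=2$ and $r_\infty=\ell_\infty=0$, so the conditions of both theorems fail for every $a$.
\end{rem}

\section{Time-variant systems}\label{sec6}

Consider finally
\begin{equation}\label{tv}
x^\Delta(t)=A(t)x(t)+B(t)u(t),
\end{equation}
where $A$ and $B$ are rd-continuous. We assume that $B(t)\geq0$, $a_{ij}(t)\geq0$ for $i\neq j$, and $1+\mu(t)a_{jj}(t)\geq0$ for all $t$. Let $\Phi(t,s)$ be the forward transition matrix. The expansion \eqref{unif} is no longer available, but positive reachability on an interval still depends only on where these functions vanish.

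\begin{definition}
An index $j$ \emph{persists} on an interval if $1+\mu a_{jj}>0$ there. A \emph{route} from $(j,s)$ to $(i,t)$ consists of indices $j=j_0,j_1,\ldots,j_l=i$, $l\geq0$, and points $s\leq\tau_1<\dots<\tau_l<t$ of $\T$ such that:\\
i) $j_q\neq j_{q-1}$ and $a_{j_qj_{q-1}}(\tau_q)>0$ for $q=1,\ldots,l$;\\
ii) $j_0,j_1,\ldots,j_l$ persist on $[s,\tau_1)_\T,[\sigma(\tau_1),\tau_2)_\T,\ldots,[\sigma(\tau_l),t)_\T$, respectively (on $[s,t)_\T$ if $l=0$).\\
For $\tau\in[t_0,t_1)_\T$ let $\Gamma_k(\tau)$ be the set of all $i$ for which there is a route from some $(j,\sigma(\tau))$ with $b_{jk}(\tau)>0$ to $(i,t_1)$.
\end{definition}

\begin{theorem}\label{tvthm}
Under the above assumptions, system \eqref{tv} is positively reachable on $[t_0,t_1]_\T$ iff for every $i$ there are $k$ and a nonempty interval $[\tau',\tau'')_\T\subseteq[t_0,t_1)_\T$ on which $\Gamma_k(\tau)=\{i\}$.
\end{theorem}

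\begin{proof}
Write $A=D+E$, where $D$ is the diagonal part, and let $\Phi_0$ be the transition matrix of $D$. It is diagonal. Its $j$th diagonal entry at $(t,s)$ is a scalar exponential function, which is positive if $j$ persists on $[s,t)_\T$ and zero otherwise. Iterating the variation of constants formula gives
\[
\Phi=\sum_{l\geq0}\Phi_l,\qquad
\Phi_l(t,s)=\int_s^t\Phi_0(t,\sigma(\tau))E(\tau)\Phi_{l-1}(\tau,s)\Delta\tau\geq0 .
\]
Indeed, $\int_s^t(\tau-s)^{l-1}\Delta\tau\leq(t-s)^l/l$, so on $[t_0,t_1]_\T$ the remainder after $l$ terms is bounded by $K^{l+1}/l!$ for some constant $K$. By \eqref{posint} and induction on $l$, the $(i,j)$ entry of $\Phi_l(t,s)$ is positive iff there is a route from $(j,s)$ to $(i,t)$ with $l$ changes of index. Hence $\Gamma_k(\tau)$ is the support of the nonnegative vector $\Phi(t_1,\sigma(\tau))b_k(\tau)$, which takes the place of $e_A(t_1,\sigma(\tau))b_k$ in \eqref{vc}.

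``$\Leftarrow$'' A suitable positive constant value of $u_k$ on $[\tau',\tau'')_\T$, with the control vanishing otherwise, steers the system to $e_i$.

``$\Rightarrow$'' We argue as in \cite{B12}. If $u\geq0$ steers the system to $e_i$, then by \eqref{posint} all components of the integrands except the $i$th vanish identically. For some $k$ the $i$th component is positive at a point $\tau'$, and hence on a nonempty interval $[\tau',\tau'')_\T$. On this interval $\Gamma_k(\tau)=\{i\}$.
\end{proof}

\begin{corollary}
Assume in addition that $1+\mu a_{jj}>0$ on $(t_0,t_1)_\T$ for all $j$, as is always the case for $\T=\R$. Then \eqref{tv} is positively reachable on $[t_0,t_1]_\T$ iff for every $i$ some column of $B$ is $i$-monomial on a nonempty interval $[\tau',\tau'')_\T\subseteq[t_0,t_1)_\T$ such that $a_{ji}=0$ on $[\sigma(\tau'),t_1)_\T$ for all $j\neq i$.
\end{corollary}

\begin{proof}
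Every index persists on $[\sigma(\tau),t_1)_\T$, so $\Gamma_k(\tau)$ contains the support of $b_k(\tau)$. Thus $\Gamma_k(\tau)=\{i\}$ iff $b_k(\tau)$ is $i$-monomial and no route from $(i,\sigma(\tau))$ ends at another index. The latter means that $a_{ji}=0$ on $[\sigma(\tau),t_1)_\T$ for all $j\neq i$.
\end{proof}

\begin{thebibliography}{xx}
\bibitem{B12} Z. Bartosiewicz, ``Linear positive control systems on time scales. Controllability'', arXiv:1204.3182, 2012; journal version in \emph{Math. Control Signals Syst.}, 25, pp.~327--343, 2013. Statement numbers refer to the preprint.
\bibitem{B13} Z. Bartosiewicz, ``On positive reachability of time-variant linear systems on time scales'', \emph{Bull. Pol. Acad. Sci., Technical Sciences}, 61(4), 2013, doi:10.2478/bpasts-2013-0097.
\bibitem{B25} Z. Bartosiewicz, ``Sterowalno\'s\'c dodatnich uk{\l}ad\'ow na skalach czasowych'', abstract of a talk, 10.~Forum Matematyk\'ow Polskich, Bia{\l}ystok, 2025.
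\bibitem{BP} A. Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.
\bibitem{Bh} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.
\bibitem{BRS} R. Bru, S. Romero and E. S\'anchez, ``Canonical forms for positive discrete-time linear control systems'', \emph{Linear Algebra Appl.}, 310, pp.~49--71, 2000.
\bibitem{CA} Ch. Commault and M. Alamir, ``On the reachability in any fixed time for positive continuous-time linear systems'', \emph{Syst. Control Lett.}, 56, pp.~272--276, 2007.
\bibitem{CLS} P.~G. Coxson, L.~C. Larson and H. Schneider, ``Monomial patterns in the sequence $A^kb$'', \emph{Linear Algebra Appl.}, 94, pp.~89--101, 1987.
\bibitem{CS} P.~G. Coxson and H. Shapiro, ``Positive input reachability and controllability of positive systems'', \emph{Linear Algebra Appl.}, 94, pp.~35--53, 1987.
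\bibitem{DKSW} T.~S. Doan, A. Kalauch, S. Siegmund and F. Wirth, ``Stability radii for positive linear time-invariant systems on time scales'', \emph{Syst. Control Lett.}, 59, pp.~173--179, 2010.
\bibitem{FMT} M. Fanti, B. Maione and B. Turchiano, ``Controllability of multi-input positive discrete-time systems'', \emph{Int. J. Control}, 51, pp.~1295--1308, 1990.
\bibitem{FR} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}, Wiley, New York, 2000.
\bibitem{FS} S. Friedland and H. Schneider, ``The growth of powers of a nonnegative matrix'', \emph{SIAM J. Algebraic Discrete Methods}, 1, pp.~185--200, 1980.
\bibitem{J} A. Jensen, ``Markoff chains as an aid in the study of Markoff processes'', \emph{Skand. Aktuarietidskr.}, 36, pp.~87--91, 1953.
\bibitem{Ka} T. Kaczorek, \emph{Positive 1D and 2D Systems}, Springer, London, 2002.
\bibitem{PSM} D.~R. Poulsen, M.~Z. Spivey and R.~J. Marks II, ``The Poisson process and associated probability distributions on time scales'', in \emph{Proc. 43rd IEEE Southeastern Symposium on System Theory}, 2011.
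\bibitem{V} M.~E. Valcher, ``Reachability properties of continuous-time positive systems'', \emph{IEEE Trans. Automat. Control}, 54, pp.~1586--1590, 2009.
\end{thebibliography}

\end{document}
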